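# On the Equality of Degrees for Generalized Nash and Variational Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Nash games in which all players are bound by one closed convex constraint. Kulkarni and Shanbhag proved that the natural maps of the generalized Nash equilibrium (GNE) and the variational equilibrium (VE) of such a game have the same Brouwer degree. Their theorem applies to a bounded open set with no GNE on its boundary, provided the players' feasible sets are nonempty and vary continuously on its closure. We give a shorter proof of the full statement. Once the natural map of the GNE is divided by the number of players, the theorem reduces to one chain of triangle inequalities. The proof needs neither the variational characterization of projections nor the fact that every VE is a GNE. We also reduce the primal-dual form of the theorem to the fact that a strictly increasing function has at most one zero.

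## 1 Introduction

The subject of this paper is the class of *generalized Nash games with shared constraints*, which goes back to Rosen [10]. In these games the joint strategy must lie in a given set, so the choices open to one player depend on the choices of the others.

Let $\mathcal N=\{1,\dots,N\}$ index the players. Player $i$ selects $x_i\in\mathbb R^{m_i}$ and incurs the cost $\varphi_i(x)$, where $x=(x_1,\dots,x_N)\in\mathbb R^m$ and $m=\sum_i m_i$. We write $(y_i,x^{-i})$ for the tuple obtained from $x$ by replacing $x_i$ with $y_i$. A shared constraint $\mathbb C\subseteq\mathbb R^m$ determines the sets

$$K_i(x^{-i}):=\{y_i\mid (y_i,x^{-i})\in\mathbb C\},\qquad K(x):=\prod_{i\in\mathcal N}K_i(x^{-i}). \tag{1}$$

Put $F:=(\nabla_1\varphi_1,\dots,\nabla_N\varphi_N)$, where $\nabla_i$ is the gradient in $x_i$. Two solution concepts are in common use.

**Definition 1.1 (Generalized Nash equilibrium)** *A tuple $x\in\mathbb C$ is a GNE if each $x_i$ minimizes $\varphi_i(\cdot,x^{-i})$ over $K_i(x^{-i})$.*

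**Definition 1.2 (Variational equilibrium)** *A tuple $x\in\mathbb C$ is a VE if $F(x)^T(y-x)\ge0$ for all $y\in\mathbb C$.*

For the convex games considered here, Facchinei, Fischer and Piccialli [3] showed that every VE is a GNE. Kulkarni and Shanbhag [8] asked when the VE is a *refinement*, meaning that the existence of a GNE forces the existence of a VE. Their answer rests on an equality of Brouwer degrees, established in the primal space [8, Theorem 8] and in the primal-dual space [8, Theorem 16]. Their proofs are the simplest we know of.

Their primal proof has four stages.

1. The result of [3] is invoked to control one end of the linear homotopy between the two natural maps.
2. A zero at an intermediate time is shown to lie in $\mathbb C$, through a barycentric identity involving the average of the players' unilateral moves.
3. The variational inequality that characterizes a projection is applied twice, once for $\mathbb C$ and once for $K(x)$.
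4. The two resulting inequalities are compared, using collinearity, to reach a contradiction.

Our contribution is a proof that replaces these stages by one estimate. We keep the linear homotopy and the average from [8], but we make the average an *endpoint* of the homotopy. This changes the natural map only by the factor $1/N$, and every zero of the homotopy is then feasible by construction. We then compare distances to the point being projected. The resulting estimate, (3) below, treats all times at once, including the endpoints. In the primal-dual space, a monotonicity observation replaces the case analysis of [8].

Related devices appear elsewhere. DeMichelis and Germano [1] show that a broad class of vector fields assign the same index to Nash equilibria. Convex combinations of single-block updates are familiar in parallel optimization [5].

Section 2 proves the primal theorem and draws its consequences. Section 3 proves the primal-dual theorem, and Section 4 concludes. We first fix the assumptions and the facts about degree that we use.

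### 1.1 Background

**Assumption 1** *The set $\mathbb C$ is nonempty, closed and convex. Each $\varphi_i$ is continuously differentiable, and is convex in $x_i$.*

This is in force throughout and is implied by the standing assumption of [8].

For a nonempty closed convex set $V$, let $\Pi_V(w)$ be the unique point of $V$ nearest to $w$. Each $K(x)$ is closed and convex, being a product of slices of $\mathbb C$. Let $\operatorname{dom}(K):=\{x\mid K(x)\neq\emptyset\}$, and define

$$p(x):=\Pi_{\mathbb C}(x-F(x))\quad (x\in\mathbb R^m),\qquad q(x):=\Pi_{K(x)}(x-F(x))\quad (x\in\operatorname{dom}(K)).$$

With $\mathbf 1$ denoting the identity, the *natural maps* are

$$\mathbf F^{\rm nat}_{\mathbb C}:=\mathbf 1-p,\qquad \tilde{\mathbf F}^{\rm nat}_K:=\mathbf 1-q .$$

Their zeros are the VEs and the GNEs respectively [4]. This standard fact gives the degree equality its meaning, but is not needed to prove it.

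The map $p$ is continuous, and $q$ is continuous on any subset of $\operatorname{dom}(K)$ on which $K$ is continuous. This too is standard, and Appendix A.1 gives the proof for completeness.

Let $\Omega$ be a bounded open subset of a Euclidean space, and let $f$ be a continuous map from $\bar\Omega$ to that space with no zero on $\partial\Omega$. The Brouwer degree $\deg(f,\Omega,0)$ is then defined and has the following properties [6].

1. (*Homotopy invariance*) If $H$ is continuous on $[0,1]\times\bar\Omega$ and has no zero on $[0,1]\times\partial\Omega$, then $\deg(H(t,\cdot),\Omega,0)$ does not depend on $t$. In particular, multiplying $f$ by a positive constant does not change its degree.
2. (*Solvability*) If $\deg(f,\Omega,0)\ne0$, then $f$ has a zero in $\Omega$.
3. (*Normalization*) If $x^*\in\Omega$, then $\deg(\mathbf 1-x^*,\Omega,0)=1$.

The two main theorems use only the first property.

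## 2 Equality of Degrees in the Primal Space

Section 2.1 records two consequences of (1), and Section 2.2 proves the theorem. Section 2.3 contains corollaries and is not needed for that proof.

### 2.1 Two properties of $K$

**Lemma 1** *Let $x\in\mathbb R^m$.*

1. *If $x\in\mathbb C$, then $x\in K(x)$.*
2. *If $y\in K(x)$, then $(1-\frac1N)x+\frac1N y\in\mathbb C$.*

**Proof :** Part 1 holds because $(x_i,x^{-i})=x$. The point in part 2 is the average of the $N$ points $(y_i,x^{-i})$, each of which lies in the convex set $\mathbb C$. ∎

Note that part 2 does not require $x$ to lie in $\mathbb C$.

### 2.2 The degree theorem

The following is Theorem 8 of [8].

**Theorem 2** *Let $\Omega$ be bounded and open, with $\bar\Omega\subseteq\operatorname{dom}(K)$ and $K$ continuous on $\bar\Omega$. If $\tilde{\mathbf F}^{\rm nat}_K$ has no zero on $\partial\Omega$, then neither does $\mathbf F^{\rm nat}_{\mathbb C}$, and*

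$$\deg(\tilde{\mathbf F}^{\rm nat}_K,\Omega,0)=\deg(\mathbf F^{\rm nat}_{\mathbb C},\Omega,0).$$

**Proof :** For $x\in\bar\Omega$ and $t\in[0,1]$ define

$$a(x):=\left(1-\tfrac1N\right)x+\tfrac1N\,q(x),\qquad H(t,x):=x-t\,p(x)-(1-t)\,a(x). \tag{2}$$

Then $H$ is a homotopy from $\frac1N\tilde{\mathbf F}^{\rm nat}_K$ to $\mathbf F^{\rm nat}_{\mathbb C}$. By homotopy invariance, it suffices to show that $H(t,x)=0$ implies $x=q(x)$.

Suppose then that $x=tp+(1-t)a$, where $p,q,a$ are evaluated at $x$. By Lemma 1 we have $a\in\mathbb C$, hence $x\in\mathbb C$, and hence $x\in K(x)$. Let $d$ denote distance from the point $x-F(x)$. Since $d$ is convex and $p$ minimizes it over $\mathbb C$,

$$d(x)\;\le\; t\,d(p)+(1-t)\,d(a)\;\le\; d(a)\;\le\;\left(1-\tfrac1N\right)d(x)+\tfrac1N\,d(q). \tag{3}$$

Thus $d(x)\le d(q)$. As $q$ is the unique minimizer of $d$ over $K(x)$, we get $x=q$. ∎

**Remark :** The second paragraph of the proof is valid at any point of $\operatorname{dom}(K)$, without continuity of $K$. At $t=1$ it says that every VE is a GNE, so the result of [3] is recovered rather than assumed. □

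**Remark :** The proof uses only that $d$ is convex, that $p$ minimizes it over $\mathbb C$, and that $q$ is its unique minimizer over $K(x)$. For example, for $\gamma>0$ one may take

$$d(y)=\sum_{i\in\mathcal N}\varphi_i(y_i,x^{-i})+\tfrac\gamma2\|y-x\|^2 .$$

Then $p$ and $q$ become the regularized best responses studied in [7, 2]; see [9] for recent work on the former. So $\mathbf 1-p$ and $\mathbf 1-q$ have equal degree for these maps too, whenever both are defined and continuous on $\bar\Omega$ and $q$ has no fixed point on $\partial\Omega$. □

### 2.3 Consequences for refinement

The sufficient condition for refinement in [8, Theorem 9], and its necessity for pseudo-monotone $F$ in [8, Theorem 10], follow from the next statement. Here $F$ is *pseudo-monotone* if $F(y)^T(x-y)\ge0$ implies $F(x)^T(x-y)\ge0$ for all $x,y$.

**Corollary 3** *Assume the hypotheses of Theorem 2.*

(a) *If $\deg(\tilde{\mathbf F}^{\rm nat}_K,\Omega,0)\neq0$, then $\Omega$ contains a VE.*

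(b) *If $F$ is pseudo-monotone and $\Omega$ contains a VE, then $\deg(\tilde{\mathbf F}^{\rm nat}_K,\Omega,0)=1$.*

**Proof :** Part (a) follows from Theorem 2 and solvability.

For (b), let $x^*\in\Omega$ be a VE. By normalization and homotopy invariance, it suffices to rule out $x=tx^*+(1-t)a(x)$ for $x\in\partial\Omega$ and $t\in[0,1]$.

Suppose this equation holds. Then $t<1$ and $x\in\mathbb C$. Since $x\in K(x)$ and $x\ne q$, we have $d(q)<d(x)$, and convexity gives $d(a)<d(x)$. This reads $\|a-x+F(x)\|<\|F(x)\|$, so $F(x)^T(a-x)<0$. Since $x^*$ is a VE, pseudo-monotonicity gives $F(x)^T(x^*-x)\le0$. These two inequalities contradict $t(x^*-x)+(1-t)(a-x)=0$. ∎

As noted in [8, Section 4.1], Theorem 2 does not reach equilibria on the boundary of $\operatorname{dom}(K)$. Because the zeros of our homotopy are feasible by construction, we can remove this restriction by redefining the map outside $\mathbb C$. We do so by composing with $\Pi_{\mathbb C}$, a device used for merit functions in [2].

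**Corollary 4** *Suppose the restriction of $K$ to $\mathbb C$ is continuous, and define $a$ on $\mathbb C$ by the formula in (2). Then the zeros of $\hat{\mathbf F}:=\mathbf 1-a\circ\Pi_{\mathbb C}$ are exactly the GNEs. For every bounded open $\Omega\subseteq\mathbb R^m$ with no GNE on its boundary,*

$$\deg(\hat{\mathbf F},\Omega,0)=\deg(\mathbf F^{\rm nat}_{\mathbb C},\Omega,0).$$

**Proof :** The map $a\circ\Pi_{\mathbb C}$ is continuous, takes values in $\mathbb C$, and equals $a$ on $\mathbb C$. Its fixed points are therefore those of $a$ in $\mathbb C$, which are the GNEs.

Use this map in place of $a$ in the homotopy (2). Any zero of the new homotopy lies in $\mathbb C$, so it satisfies $x=tp(x)+(1-t)a(x)$. By (3) it is a GNE, and so it does not lie on $\partial\Omega$. ∎

**Example 1. An equilibrium on the boundary of $\operatorname{dom}(K)$:** Take two players with scalar strategies and $\mathbb C=\{x\ge0\mid x_2\le x_1\le2x_2\}$, as in [8, Example 7]. Here $\operatorname{dom}(K)=\mathbb R^2_+$, and on this set $K(x)=[x_2,2x_2]\times[x_1/2,x_1]$ is continuous. The origin is a GNE because $K(0)=\{0\}$. No set $\Omega$ allowed in Theorem 2 contains it. Corollary 4 applies to every bounded open neighbourhood of the origin with no GNE on its boundary. □

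## 3 Equality of Degrees in the Primal-dual Space

Now let $\mathbb C=\{x\mid x\ge0,\ c(x)\ge0\}$, where $c:\mathbb R^m\to\mathbb R^n$ is continuously differentiable with concave components. Give player $i$ a multiplier $\lambda_i\in\mathbb R^n$, write $\Lambda=(\lambda_1,\dots,\lambda_N)$, and set

$$L(x,\Lambda):=\big(\nabla_i\varphi_i(x)-\nabla_ic(x)\lambda_i\big)_{i\in\mathcal N},$$

where $\nabla_ic(x)$ is the $m_i\times n$ matrix of partial gradients. With minima taken componentwise, projection on the nonnegative orthant satisfies $u-\Pi_+(u-v)=\min(u,v)$. The two primal-dual maps of [8] can therefore be written as

$$\mathbf G^{\rm nat}(x,\Lambda)=\begin{pmatrix}\min(x,L(x,\Lambda))\\ \min(\lambda_1,c(x))\\ \min(\lambda_2,c(x))\\ \vdots\\ \min(\lambda_N,c(x))\end{pmatrix},\qquad \mathbf J^{\rm nat}(x,\Lambda)=\begin{pmatrix}\min(x,L(x,\Lambda))\\ \min(\lambda_1,c(x))\\ \lambda_2-\lambda_1\\ \vdots\\ \lambda_N-\lambda_1\end{pmatrix}.$$

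The equation $\mathbf G^{\rm nat}=0$ collects the players' Karush-Kuhn-Tucker conditions, and $\mathbf J^{\rm nat}=0$ requires in addition that the multipliers agree. Under a constraint qualification these systems describe the GNEs and the VEs respectively [3].

The following is Theorem 16 of [8], including the case $n>1$ mentioned there.

**Theorem 5** *Let $\Omega\subseteq\mathbb R^{m+nN}$ be bounded and open. If $\mathbf G^{\rm nat}$ has no zero on $\partial\Omega$, then neither does $\mathbf J^{\rm nat}$, and*

$$\deg(\mathbf G^{\rm nat},\Omega,0)=\deg(\mathbf J^{\rm nat},\Omega,0).$$

**Proof :** By homotopy invariance, it suffices to show that for $t\in(0,1]$ every zero $(x,\Lambda)$ of $(1-t)\mathbf G^{\rm nat}+t\mathbf J^{\rm nat}$ is a zero of $\mathbf G^{\rm nat}$.

The first two blocks are common to both maps, so they vanish at $(x,\Lambda)$. For $k\in\{1,\dots,n\}$, consider the strictly increasing function

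$$s\mapsto(1-t)\min(s,c_k(x))+t\,(s-\lambda_{1k}).$$

It vanishes at $\lambda_{1k}$ by the second block, and at $\lambda_{2k},\dots,\lambda_{Nk}$ by the remaining blocks. Hence $\lambda_1=\dots=\lambda_N$. Every later block of $\mathbf G^{\rm nat}(x,\Lambda)$ therefore equals the second, which is zero. ∎

## 4 Conclusions

We have reproved both degree theorems of Kulkarni and Shanbhag with no added hypotheses. In the primal space, damping the players' simultaneous move by $1/N$ gives a map into the shared constraint, and convexity of distance completes the proof. In the primal-dual space, strict monotonicity in one real variable forces the multipliers to agree. In both settings the only topological input is homotopy invariance of the degree.

## A Appendix

### A.1 Continuity of the natural maps

Let $K$ be continuous on $S\subseteq\operatorname{dom}(K)$, let $x^k\to x$ within $S$, and put $w:=\mathbf 1-F$. By lower semicontinuity of $K$ there are points $y^k\in K(x^k)$ with $y^k\to q(x)$. Then

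$$\|q(x^k)-w(x^k)\|\le\|y^k-w(x^k)\|\longrightarrow\|q(x)-w(x)\|.$$

So the sequence $q(x^k)$ is bounded, and each of its cluster points is at least as close to $w(x)$ as $q(x)$ is. Each cluster point lies in $K(x)$, by (1) and the closedness of $\mathbb C$. By uniqueness of the nearest point it equals $q(x)$, and so $q(x^k)\to q(x)$.

The same argument with the constant set $\mathbb C$ in place of $K(\cdot)$ shows that $p$ is continuous. Taking also $w=\mathbf 1$ shows that $\Pi_{\mathbb C}$ is continuous. ∎
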